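\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}[pro]{Theorem}
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[pro]{Example}
\newtheorem{rem}[pro]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\val}{\operatorname{\mathbf{val}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}

\title{Limit values in stochastic games with frequency-dependent transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite zero-sum stochastic games with perfect monitoring in which both the payoffs and the transitions are continuous functions of the frequencies of past play. We prove, in two cases, that the $N$-stage values and the $\lambda$-discounted values converge from every initial state, possibly to different limits. In the first case the frequency-dependent transitions are transient: each of them raises, in expectation, a potential that no transition lowers in expectation. This covers all absorbing games in which each absorption probability is either identically zero or nowhere zero. In the second case only the frequencies of action pairs matter, and some state has positive probability under every transition. The difficulty is that the beginning of the game contains infinitely many time scales, none of which is negligible. We overcome it by comparing two copies of the game whose logarithmic clocks run at different speeds. Convergence fails in general. Both families of values can diverge in a three-state game with positive transitions that depend on the frequencies of the states. The $N$-stage values can diverge in a one-player absorbing game whose absorption probabilities are polynomials with zeros.
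\end{abstract}

\section*{Introduction}

In a frequency-dependent game, past actions accumulate and change the environment in which the players act. The model goes back to \citet{BW} and \citet{JBW}, who had in mind habit formation and the gradual degradation of a common resource. \citet{AP} studied the value of long zero-sum games of this kind when the stage payoff is the sum of a function of the current actions and a linear function of the frequencies. They proved that the $N$-stage values converge, and they asked what happens for non-separable payoffs. Their recent correction \citep{APc} shows that the discounted limit can differ from the $N$-stage limit. It also reports that \citet{Pn} obtains both limits for separable payoffs.

In these works the frequencies act only on the payoffs. In the motivating examples they also act on the law of motion: the more a fish stock has been exploited, the more likely it is to collapse. \citet{JM} therefore introduced stochastic games whose transition probabilities depend on the frequencies of past play, and studied their limiting average equilibrium rewards. We know of no result on the convergence of the values in that model. For fixed transitions and payoffs, the classical theory treats irreducible games \citep{HK}, absorbing games \citep{Ko}, and finally all finite stochastic games \citep{BK}. We ask how much of this theory survives frequency dependence.

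Our main result, Theorem~\ref{main}, concerns finite zero-sum stochastic games with perfect monitoring, whose payoffs and transitions depend continuously on the frequencies. It states that the $N$-stage values and the discounted values both converge, from every initial state, under either of the following assumptions. They are made precise in Section~\ref{s:ass}.
\begin{itemize}
\item[(T)] The frequency-dependent transitions are transient. This holds, for example, when each of them always has a positive probability of causing an irreversible change of regime. The other transitions are arbitrary, and no ergodicity is required.
\item[(E)] Only the frequencies of action pairs matter, and some state has positive probability under every transition.
\end{itemize}
Case (T) is the main one. It contains the theorem of Bewley and Kohlberg on the convergence of the values, and the non-separable games of Abdou and Pnevmatikos. It also contains all absorbing games in which each absorption probability is either identically zero or nowhere zero. On the other hand, we show that the theorem of Bewley and Kohlberg does not extend to arbitrary frequency-dependent transitions, even affine ones. In (E), the frequencies of actions cannot be replaced by those of states. For absorbing games, the condition on the zeros cannot be dropped, even with one player and polynomial transitions.

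The obstacle is the singularity at the origin, which Abdou and Pnevmatikos already met. When only payoffs depend on the frequencies, the counts accumulated during the first $\eps N$ stages have little effect on the $N$-stage payoff. When transitions depend on them, an early frequency may decide the state in which all the rest of the game is played. Moreover, the frequencies can move by a fixed amount between stages $n$ and $2n$, for every $n$. In logarithmic time the game thus has an infinitely long past, and its value may well be periodic in $\ln N$. This is what happens in our counterexamples. In particular, it is not enough to find a continuous-time limit away from the origin.

To exclude such oscillations, we show that stretching logarithmic time by a factor $1+\eta$ changes the value by $O(\eta)$, however long the game is. The reason is that the frequency is an average. It forgets its past at a fixed logarithmic rate, so a small and persistent error on the clock produces only a small error on the frequency. Under (T), that error is paid for only a bounded number of times in expectation. Combined with the nonexpansiveness of the Shapley operator, this estimate forces convergence.

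Several ingredients come from earlier work. The use of continuous time for nonlinear functions of the frequencies is due to \citet{Vi}; see also \citet{CLS} and \citet{PQ}. Averaging over an ergodic fast state, which underlies case (E), appears in \citet{AG}. We use the doubling of variables of \citet{CL}, with discounted values playing the role of the correctors of \citet{Ev}. Comparing a solution with a time-dilated copy of itself is an idea from the large-time theory of Hamilton--Jacobi equations \citep{BS}. There it typically rests on strict convexity, which is absent here. Our last step is a standard argument on contraction semigroups, in the spirit of \citet{DS}. Finally, the counterexamples of \citet{Vg} and \citet{Zi} rely on infinite action sets or on hidden states, whereas ours have finitely many actions and perfect monitoring.

\medskip
\noindent\textbf{Structure of the paper.} Section~\ref{s1} describes the game and collects three preliminary lemmas. Section~\ref{s2} passes to logarithmic time and proves the comparison between two clocks. Section~\ref{s3} deduces the existence of the limit values. Section~\ref{s4} presents the counterexamples, and Section~\ref{s5} lists some open questions.

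\section{The frequency-dependent stochastic game and preliminary results}\label{s1}

\subsection{Definitions}

Let $K$, $I$, $J$ and $B$ be nonempty finite sets. They are the states, the actions of Player 1, the actions of Player 2, and the labels. An element $a=(k,i,j)$ of $A:=K\times I\times J$ is called a \emph{profile}. Each profile carries a label, and $e_a\in\R^B$ is the unit vector of that label. The two main choices are $B=A$, where everything is counted, and $B=I\times J$, where only action pairs are counted.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $\ell^1$, Euclidean and supremum norms, and $\osc f:=\sup f-\inf f$. We put $X:=\Delta(B)$. For $z\in\R_+^B\setminus\{0\}$, we call $|z|$ the \emph{mass} and $\bar z:=z/|z|\in X$ the \emph{frequency}. We let $\bar 0$ be an arbitrary fixed point of $X$. The value of a matrix game on $I\times J$ is denoted by $\val$.

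\medskip
The data are two functions $g:A\times X\to\R$ and $q:A\times X\to\Delta(K)$, both continuous. The game starts from $(k_1,z_0)\in K\times\mathbb N^B$. At stage $t\ge1$ the players, who know the whole past and the current state $k_t$, simultaneously choose $i_t\in I$ and $j_t\in J$. Put $a_t:=(k_t,i_t,j_t)$. Player 1 receives from Player 2 the amount $g_t$, and the game moves on according to
\[
g_t=g(a_t,\bar z_{t-1}),\qquad k_{t+1}\sim q(a_t,\bar z_{t-1}),\qquad z_t=z_{t-1}+e_{a_t}.
\]
The same rules make sense for every $z_0\in\R_+^B$. The model of \citet{AP} has one state and a separable $g$.

\subsection{The values and the assumptions}\label{s:ass}

Let $\omega\in L^1(\R_+)$ and let $N>0$ be real. We denote by $\V_N^\omega(k,z)$ the value of the game starting from $(k,z)$ with payoff
\[
\E\sum_{t\ge1}\Big(\int_{(t-1)/N}^{t/N}\omega\Big)\,g_t .
\]
The weights are summable. Hence, as in \citet{Sh}, the value exists, it satisfies the recursive formula, and both players have optimal Markov strategies. The choice $\omega=\mathbf 1_{[0,1]}$, with $N$ an integer, gives the $N$-stage value $\V_N$. The choice $\omega(s)=e^{-s}$, with $1/N=-\ln(1-\lambda)$, gives the discounted value $\V_\lambda$.

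A profile $a$ is \emph{sensitive} if $x\mapsto q(a,x)$ is not constant. Our two assumptions are the following.
\begin{itemize}
\item[(T)] There is $\rho:K\to\R_+$ such that, for all $a=(k,i,j)$ and all $x\in X$,
\[
\langle q(a,x),\rho\rangle\ \ge\ \rho(k)+\mathbf 1\{a\text{ is sensitive}\}.
\]
\item[(E)] The label of $(k,i,j)$ is $(i,j)$, and there is a state $k^\circ$ such that $q(a,x)(k^\circ)>0$ for all $a$ and $x$.
\end{itemize}

\begin{ex}\label{ex}
Suppose that each state has an integer rank which never decreases along a play. Suppose also that every sensitive profile raises the rank with positive probability, for every $x$. By compactness this probability is bounded below, so (T) holds with $\rho$ an affine function of the rank.

Games with fixed transitions are of this kind. So are absorbing games, that is, games with only one non-absorbing state, provided that for each $(i,j)$ the probability of absorption is either identically zero or nowhere zero on $X$. Both that probability and the law of the absorbing state may then depend on the frequency.
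\end{ex}

Throughout Sections~\ref{s1}--\ref{s3} we assume one of (T) and (E). To treat them together, we fix a polytope $\cP$ of kernels $P:A\to\Delta(K)$ which contains every $q(\cdot,x)$, and a seminorm $\varsigma$ on $\R^A$.
\begin{itemize}
\item Under (T), $\cP$ consists of the kernels that agree with $q$ at the profiles that are not sensitive, and that satisfy $\langle P(a),\rho\rangle\ge\rho(k)+1$ at the sensitive ones. We put $\varsigma:=0$.
\item Under (E), we put $\nu:=\min_{a,x}q(a,x)(k^\circ)$, and $\cP$ consists of the kernels with $P(a)(k^\circ)\ge\nu$ for all $a$. We put $\rho:=0$ and $\varsigma(f):=\max_{i,j}\osc f(\cdot,i,j)$.
\end{itemize}
Two kernels are \emph{$\zeta$-close} if $|P(a)-P'(a)|\le\zeta$ for all $a$. The letter $C$ denotes constants that depend only on the data and may change from line to line.

\subsection{Three lemmas}

\begin{lem}\label{stab}
Consider two games in which the payoff and the kernel at stage $t$ are functions of $\xi=e_{a_1}+\dots+e_{a_{t-1}}$. Denote them by $f_t(\cdot,\xi)\in\R^A$ and $P_t(\cdot,\xi)\in\cP$ in the first game, and by $f'_t(\cdot,\xi)$ and $P'_t(\cdot,\xi)\in\cP$ in the second. The total payoff is the sum of the stage payoffs. Assume that $\sum_t\|f_t\|_\infty\le G$, and that $P_t$ and $P'_t$ are always $\zeta$-close. Then the values differ by at most
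\[
\sum_t\|f_t-f'_t\|_\infty+CG\zeta .
\]
Under (E), the value of the first game varies with the initial state by at most $C\sup_t\|f_t\|_\infty$.
\end{lem}

\begin{proof}
We may assume that $f'_t=f_t$. Let $v_t(k,\xi)$ be the value of the first game from stage $t$ on, and let $O_t:=\sup_\xi\osc v_t(\cdot,\xi)$. Suppose that a player uses, in the second game, an optimal Markov strategy of the first. By the recursive formula, his total loss is at most
\[
\E\sum_t |P_t(a_t,\xi)-P'_t(a_t,\xi)|\,O_{t+1}.
\]
Under (T), only the stages with a sensitive profile contribute. Each of them raises $\rho$ by at least $1$ in expectation, and no stage lowers it in expectation. Their expected number is therefore at most $\max\rho$. Since $O_t\le2G$, the claim follows.

Under (E), compare the entry $(i,j)$ of the recursive formula at two different states. The next $\xi$ is the same, and both laws of the next state put mass at least $\nu$ on $k^\circ$. Hence $O_t\le2\|f_t\|_\infty+(1-\nu)O_{t+1}$. This gives $\sum_tO_t\le2G/\nu$ and $O_1\le2\sup_t\|f_t\|_\infty/\nu$.
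\end{proof}

For $f\in\R^A$ and $P\in\cP$, let $v_\mu(f,P)\in\R^K$ be the $\mu$-discounted value of the ordinary stochastic game with payoff $f$ and kernel $P$. By \citet{BK}, it has a limit $v_0(f,P)$ as $\mu\to0$. This limit is nondecreasing in $f$ and commutes with the addition of constants.

\begin{lem}\label{rate}
There is $\alpha\in(0,1]$ such that $\|v_\mu(f,P)-v_0(f,P)\|_\infty\le C\mu^\alpha\|f\|_\infty$ for all $f\in\R^A$, $P\in\cP$ and $\mu\in(0,1)$.
\end{lem}

\begin{proof}
By homogeneity, we may restrict to the compact semi-algebraic set $\{\|f\|_\infty\le1\}\times\cP$. On this set the functions $v_\mu$ are equi-Lipschitz by Lemma~\ref{stab}, so they converge uniformly. The graph of $(\mu,f,P)\mapsto v_\mu(f,P)$ is defined by the Shapley equation. By the Tarski--Seidenberg theorem, $\sup_{f,P}\|v_\mu-v_0\|_\infty$ is thus a semi-algebraic function of $\mu$. A bounded semi-algebraic function that tends to $0$ at $0$ is $O(\mu^\alpha)$ for some $\alpha>0$; see \citet[Chapter 2]{BCR}.
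\end{proof}

The next lemma allows us to freeze the transitions. Under (T), the potential $\rho$ pays for the error.

\begin{lem}\label{freeze}
Let $f\in\R^A$, $P\in\cP$, $\mu\in(0,1)$, $T\in\mathbb N$ and $\delta\ge\zeta\|f\|_\infty$. Consider a game whose kernel at each stage belongs to $\cP$ and may depend on the past. Assume that this kernel is $\zeta$-close to $P$ during the first $T$ stages. Then Player 2 has a strategy such that, against every strategy of Player 1,
\[
\E\sum_{t\ge1}\mu(1-\mu)^{t-1}\big(f(a_t)-\delta\rho(k_t)\big)\ \le\ v_0(f,P)(k_1)-\delta\rho(k_1)+\mathcal E,
\]
where $\mathcal E:=C(\|f\|_\infty+\delta)\big(\mu^\alpha+(1-\mu)^T\big)+C\zeta\,\varsigma(f)$. Symmetrically, Player 1 can make the discounted sum of $f(a_t)+\delta\rho(k_t)$ at least $v_0(f,P)(k_1)+\delta\rho(k_1)-\mathcal E$ in expectation.
\end{lem}

\begin{proof}
Put $v:=v_\mu(f,P)$. If $P'\in\cP$ is $\zeta$-close to $P$, then for every $a=(k,i,j)$,
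\begin{equation}\label{e:fr}
|\langle P'(a)-P(a),v\rangle|\ \le\ \delta\big(\langle P'(a),\rho\rangle-\rho(k)\big)+C\zeta\mu\,\varsigma(f).
\end{equation}
Indeed, under (T) the left side vanishes unless $a$ is sensitive, and in that case it is at most $\zeta\|f\|_\infty\le\delta$. Under (E), the Shapley equation gives $\osc v\le\mu\varsigma(f)+(1-\nu)\osc v$, so that $\osc v\le\mu\varsigma(f)/\nu$.

Let Player 2 use a stationary strategy that is optimal for $v$, and put $\tilde v:=v-\delta\rho$. By \eqref{e:fr}, for $t\le T$,
\[
\E\big[\mu\big(f(a_t)-\delta\rho(k_t)\big)+(1-\mu)\tilde v(k_{t+1})\big]\ \le\ \E\,\tilde v(k_t)+C\zeta\mu\,\varsigma(f).
\]
Multiply by $(1-\mu)^{t-1}$ and sum over $t\le T$. The remaining stages and the last term in $\tilde v$ contribute at most $C(\|f\|_\infty+\delta)(1-\mu)^T$. We conclude by Lemma~\ref{rate}. The proof for Player 1 is the same, with $v+\delta\rho$ in place of $\tilde v$.
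\end{proof}

\section{A differential approach in logarithmic time}\label{s2}

\subsection{The functions $u_N$}

Let $\varphi:\R\to\R$ be a Lipschitz function that vanishes outside some interval $[0,R]$. For real $N>0$, put
\[
w_N(n):=\frac1n\,\varphi\Big(\ln\frac Nn\Big)\quad(n>0),\qquad w_N(0):=0 .
\]
Let $u_N(k,z)$ be the value of the game with payoff $\E\sum_tw_N(|z_{t-1}|)\,g_t$. It satisfies
\begin{equation}\label{e:rec}
u_N(k,z)=\val\Big(w_N(|z|)\,g(a,\bar z)+\big\langle q(a,\bar z),\,u_N(\cdot,z+e_a)\big\rangle\Big)_{i,j},\qquad a=(k,i,j),
\end{equation}
and it vanishes for $|z|\ge N$.

\begin{lem}\label{red}
Fix $(k,z)$. Suppose that $u_N(k,z)$ converges as $N\to\infty$, for every such $\varphi$ and for all $g$ and $q$ that are Lipschitz in $x$ with $q(\cdot,x)\in\cP$. Then $\V_N^\omega(k,z)$ converges for the original data and every $\omega\in L^1(\R_+)$.
\end{lem}

\begin{proof}
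Approximate $g$ and $q$ uniformly by their Bernstein polynomials. These are convex combinations of values of $g$ and $q$, so the kernels stay in $\cP$. Approximate $\omega$ in $L^1$ by a Lipschitz function supported in some interval $[\ell e^{-R},\ell]$, with $\ell>0$. By Lemma~\ref{stab}, these changes perturb $\V_N^\omega$ arbitrarily little, uniformly in $N$.

For the new $\omega$, we may replace the weight of stage $t$ by $N^{-1}\omega(|z_{t-1}|/N)$, at a total cost $O(1/N)$. This weight equals $w_{\ell N}(|z_{t-1}|)$ for $\varphi(s):=\ell e^{-s}\omega(\ell e^{-s})$.
\end{proof}

From now on, $g$ and $q$ are Lipschitz in $x$, $\varphi$ is fixed, and the constants $C$ may depend on them.

\begin{lem}\label{lip}
On $\{|z|\ge1\}$, the function $u_N(k,\cdot)$ is bounded and Lipschitz in the coordinates $s=\ln(N/|z|)$ and $x=\bar z$, with constants that do not depend on $N$. Under (E), we also have $\osc u_N(\cdot,z)\le C/N$.
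\end{lem}

\begin{proof}
Let $|z|,|z'|\ge n\ge1$. For every $\xi\in\R_+^B$, the frequencies of $z+\xi$ and $z'+\xi$ differ by at most $2|z-z'|/n$. Moreover $\sum_{t\ge0}|w_N(|z|+t)|\le(R+1)\|\varphi\|_\infty$. Since $|w_N'(m)|\le C/m^2$ almost everywhere, we also have
\[
\sum_{t\ge0}\big|w_N(|z|+t)-w_N(|z'|+t)\big|\le C|z-z'|/n .
\]
Lemma~\ref{stab} gives $|u_N(k,z)-u_N(k,z')|\le C|z-z'|/n$, and the first assertion follows. The second follows from the same lemma, because $|w_N|\le C/N$.
\end{proof}

\subsection{Comparison of two clocks}

Here is the idea. A stage with profile $a$ takes about $1/|z|$ units of logarithmic time, and it moves the frequency $x$ with velocity about $e_a-x$. Suppose that a second copy of the game, with frequency $y$, sees the same profiles but runs $1+\eta$ times faster. Then $x-y$ has velocity $-(x-y)+O(\eta)$, so it remains $O(\eta)$ forever. The following proposition is the corresponding statement about values. The essential point is that the bound does not depend on $s$.

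\begin{pro}\label{comp}
There are constants $C$ and $\eta_0>0$ with the following property. For every $\eps\in(0,\eta_0]$ there is $n_0(\eps)$ such that
\[
\big|u_N\big(k,Ne^{-s}x\big)-u_{N'}\big(k,N'e^{-(1+\eta)s}x\big)\big|\ \le\ C(\eta+\eps)
\]
for all $k\in K$, $x\in X$, $\eta\in[0,\eta_0]$, $s\in\R$ and $N,N'>0$ for which both masses are at least $n_0(\eps)$.
\end{pro}

\begin{proof}
Write $u:=u_N$ and $u':=u_{N'}$. It suffices to bound $u-u'$ from above. The other bound follows by exchanging the players and changing the sign of $g$. We use the coordinates
\[
(s,x)=\Big(\ln\frac N{|z|},\ \bar z\Big),\qquad(\sigma,y)=\Big(\frac1{1+\eta}\ln\frac{N'}{|z'|},\ \bar z'\Big).
\]
Take $\eta_0\le1$. By Lemma~\ref{lip}, there is $L>0$ such that $u$ and $u'$ are $L$-Lipschitz in each of their two coordinates, for the Euclidean norm. Put $\beta:=\alpha/(8|K|+2)$ and $\gamma(s):=1/(1+e^{-s})$. On the domain $|z|,|z'|\ge n_0$, define
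\begin{align*}
\Psi(z,z')&:=2L\sqrt{\eps^2+(s-\sigma)^2}+2L\sqrt{\eps^2+(\|x-y\|-2\eta)_+^2}+\kappa\gamma(s)+|z|^{-\beta}+|z'|^{-\beta},\\
\Phi(k,z,z')&:=u(k,z)-u'(k,z')+2\delta\rho(k)-\Psi(z,z').
\end{align*}
The numbers $\delta$ and $\kappa$ will be fixed multiples of $\eta+\eps$, and $\eta_0$ will be so small that $\delta,\kappa\le1$. The constants below do not depend on $N,N',\eta,\eps,\delta,\kappa$ or $n_0\ge1$. In the above coordinates, the gradient of $\Psi$ is bounded by $C$ and is $C/\eps$-Lipschitz.

We claim that $\Phi\le2\delta\max\rho$ when $n_0$ is large enough in terms of $\eps$. Taking $\sigma=s$ and $y=x$ then proves the proposition. Suppose that the claim fails.

\medskip
\noindent\emph{Step 1: the maximum.} If $s\le0$ or $\sigma\le0$, then one of $u$ and $u'$ vanishes and the other is at most $L|s-\sigma|$ in absolute value. In that case $\Phi\le2\delta\max\rho$. Hence $\Phi$ attains its maximum $M$ at a point $(k_*,z_*,z'_*)$ with $s_*>0$ and $\sigma_*>0$. Put
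\[
n:=|z_*|,\qquad n':=|z'_*|,\qquad m:=\min(n,n'),\qquad\Psi_*:=\Psi(z_*,z'_*).
\]
Let $\pi$ be the derivative in $s$ of the first term of $\Psi$ at this point, and let $p$ be the gradient in $x$ of the second term.

Moving $x_*$ towards $y_*$ cannot increase $\Phi$, so $\|p\|\le L$. Decreasing the larger of $s_*$ and $\sigma_*$ cannot increase $\Phi$ either. This move increases a mass, so it stays in the domain and lowers the last three terms of $\Psi$ taken together. Hence $|\pi|\le L$. It follows that
\begin{equation}\label{e:close}
|s_*-\sigma_*|\le\eps,\qquad\|x_*-y_*\|\le2\eta+\eps .
\end{equation}
The vector $p$ is a nonnegative multiple of $x_*-y_*$, and it vanishes if $\|x_*-y_*\|\le2\eta$. Therefore, for every profile $a$,
\begin{equation}\label{e:pursuit}
(1+\eta)\langle p,e_a-y_*\rangle-\langle p,e_a-x_*\rangle\ \ge\ \|p\|\big(\|x_*-y_*\|-\sqrt2\,\eta\big)\ \ge\ 0 .
\end{equation}

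\medskip
\noindent\emph{Step 2: a time scale and a separating vector.} Define
\begin{align*}
F(k,z)&:=u(k,z)+\delta\rho(k)-\Psi(z,z'_*),\\
F'(k,z')&:=u'(k,z')-\delta\rho(k)+\Psi(z_*,z')-\Psi_*+M .
\end{align*}
The inequality $\Phi\le M$ gives $F(k,z)\le F'(k,z'_*)$ and $F(k,z_*)\le F'(k,z')$. Put
\[
d_k:=F'(k,z'_*)-F(k,z_*)\ge0,\qquad c(k):=\tfrac12\big(F(k,z_*)+F'(k,z'_*)\big).
\]
Then $d_{k_*}=0$, and $\|c\|_\infty\le C$ by \eqref{e:close}. For $\xi\in\R_+^B$, the inequality above and the Lipschitz bounds give
\begin{equation}\label{e:min}
F(k,z_*+\xi)-c(k)\ \le\ \min\Big(\frac{d_k}2,\ C\frac{|\xi|}n-\frac{d_k}2\Big).
\end{equation}
The same bound holds for $c(k)-F'(k,z'_*+\xi)$, with $n'$ in place of $n$.

Let $b:=m^{-2\beta}$, and take $n_0$ so large that $b<\eps^2$. The $|K|$ intervals $(b^{2l+1},b^{2l-1})$, $1\le l\le|K|$, are disjoint, and at most $|K|-1$ of the numbers $d_k$ are positive. Choose an interval that contains none of them, and put $h:=b^{2l}$. Then each $k$ satisfies $d_k\le hb$ or $d_k\ge h/b$. In the first case we use the first term of the minimum in \eqref{e:min}. In the second case we use the inequality $\theta-d/2\le\theta^2/(2d)$. This yields, for all $k$ and $\xi$,
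\begin{equation}\label{e:sep}
\begin{aligned}
F(k,z_*+\xi)&\le c(k)+hb+C\,\frac bh\Big(\frac{|\xi|}n\Big)^2,\\
F'(k,z'_*+\xi)&\ge c(k)-hb-C\,\frac bh\Big(\frac{|\xi|}{n'}\Big)^2 .
\end{aligned}
\end{equation}
We have $b^{2|K|}\le h\le b^2$ and $m^\alpha=b^{-4|K|-1}$. Thus $(hm)^\alpha\ge hm^\alpha\ge1/(hb)$, and so
\begin{equation}\label{e:scales}
hm\ge1,\qquad\frac1m\le(hm)^{-\alpha}\le hb,\qquad\frac{h^2}{\eps^2}\le hb .
\end{equation}

\medskip
\noindent\emph{Step 3: first-order expansions.} Play $\tau$ stages from $z_*$, with profiles $a_1,\dots,a_\tau$, and put $\xi:=\sum_{t\le\tau}e_{a_t}$. The coordinate $s$ decreases by $\tau/n+O(\tau^2/n^2)$. The coordinate $x$ increases by $(\xi-\tau x_*)/n+O(\tau^2/n^2)$. Let $S$ be the weighted sum of the payoffs of these stages. Then
\begin{equation}\label{e:exp1}
S+\Psi(z_*+\xi,z'_*)-\Psi_*=\frac1n\sum_{t\le\tau}r(a_t)+O\Big(\frac{\tau^2}{\eps n^2}\Big),
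\end{equation}
where
\[
r(a):=\varphi(s_*)g(a,x_*)+\langle p,e_a-x_*\rangle-\pi-\kappa\gamma'(s_*)-\beta n^{-\beta}.
\]
Likewise, if $\tau$ stages are played from $z'_*$ in the second game, with weighted payoff $S'$, then
\begin{equation}\label{e:exp2}
S'-\Psi(z_*,z'_*+\xi)+\Psi_*=\frac1{(1+\eta)n'}\sum_{t\le\tau}r'(a_t)+O\Big(\frac{\tau^2}{\eps n'^2}\Big),
\end{equation}
where
\[
r'(a):=(1+\eta)\Big[\varphi\big((1+\eta)\sigma_*\big)g(a,y_*)+\langle p,e_a-y_*\rangle+\beta n'^{-\beta}\Big]-\pi .
\]
Both $r$ and $r'$ are bounded by $C$. Put $\chi:=1$ if $s_*\le R+1$, and $\chi:=0$ otherwise. If $\chi=0$, then the terms containing $\varphi$ vanish. By \eqref{e:close} and \eqref{e:pursuit},
\begin{equation}\label{e:gap}
r'(a)-r(a)\ \ge\ \kappa\gamma'(s_*)-C(\eta+\eps)\chi+\beta m^{-\beta}\qquad\text{for all }a .
\end{equation}

\medskip
\noindent\emph{Step 4: two ordinary stochastic games.} In the first game, started from $(k_*,z_*)$, let $\tau$ be independent of the play, with
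\[
\mathbb P(\tau=t)=\mu(1-\mu)^t\quad(t\ge0),\qquad\mu:=\frac1{1+hn}.
\]
Then $\E\tau=hn\ge1$ and $\E\tau^2\le3h^2n^2$. Let Player 1 use an optimal Markov strategy. By \eqref{e:rec}, whatever Player 2 does,
\[
u(k_*,z_*)\le\E\big[S+u(k_{\tau+1},z_*+\xi)\big].
\]
Express $u$ in terms of $F$, and apply \eqref{e:sep}, \eqref{e:scales} and \eqref{e:exp1}. Since $F(k_*,z_*)=c(k_*)$, we obtain
\begin{align*}
c(k_*)-\delta\rho(k_*)&\le\E\Big[c(k_{\tau+1})-\delta\rho(k_{\tau+1})+\frac1n\sum_{t\le\tau}r(a_t)\Big]+Chb\\
&=\E\sum_{t\ge1}\mu(1-\mu)^{t-1}\big(c(k_t)+hr(a_t)-\delta\rho(k_t)\big)+Chb .
\end{align*}
The equality uses $\mathbb P(\tau\ge t)=hn\,\mu(1-\mu)^{t-1}$.

In the second game, let $\tau$ be geometric with mean $(1+\eta)hn'$ and corresponding parameter $\mu'$. Let Player 2 use an optimal Markov strategy. The same computation, with \eqref{e:exp2}, shows that whatever Player 1 does,
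\[
c(k_*)+\delta\rho(k_*)\ge\E\sum_{t\ge1}\mu'(1-\mu')^{t-1}\big(c(k_t)+hr'(a_t)+\delta\rho(k_t)\big)-Chb .
\]

We now apply Lemma~\ref{freeze} to both games, with the same kernel $P:=q(\cdot,x_*)$. We take $T=\lceil\eps n\rceil$ in the first game and $T=\lceil\eps n'\rceil$ in the second. By \eqref{e:close}, during these stages the kernels are $\zeta$-close to $P$, with $\zeta=C(\eta+\eps)$. The functions $c+hr$ and $c+hr'$ are bounded by $C$. We may therefore fix $\delta$ as a multiple of $\eta+\eps$ for which the lemma applies.

Let us bound the error $\mathcal E$. By \eqref{e:scales}, we have $\mu^\alpha\le hb$ and
\[
(1-\mu)^T=\mathbb P(\tau\ge T)\le Ch^2/\eps^2\le Chb,
\]
and similarly for $\mu'$. Under (T), $\varsigma=0$. Under (E), Lemma~\ref{lip} gives $\osc c\le C/m$, because $N\ge n$ and $N'\ge n'$. Moreover $e_a$ does not depend on the state, so $\varsigma(r),\varsigma(r')\le C\chi$. In both cases $\mathcal E\le\mathcal E_*$, where
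\[
\mathcal E_*:=Chb+Ch(\eta+\eps)\chi .
\]
Let Player 2 in the first game, and Player 1 in the second, use the strategies given by the lemma. Enlarging the constant in $\mathcal E_*$, we get
\begin{equation}\label{e:two}
v_0(c+hr',P)(k_*)-\mathcal E_*\ \le\ c(k_*)\ \le\ v_0(c+hr,P)(k_*)+\mathcal E_* .
\end{equation}

\medskip
\noindent\emph{Step 5: contradiction.} The function $v_0(\cdot,P)$ is nondecreasing and commutes with the addition of constants. Thus \eqref{e:gap} and \eqref{e:two} give, after division by $h$,
\[
\kappa\gamma'(s_*)+\beta m^{-\beta}\ \le\ C(\eta+\eps)\chi+Cm^{-2\beta}.
\]
With this constant $C$, choose $\kappa:=C(\eta+\eps)/\min_{[0,R+1]}\gamma'$. Then $\beta m^{-\beta}\le Cm^{-2\beta}$. This is false when $n_0$ is large, since $m\ge n_0$.
\end{proof}

\section{Existence of the limit values}\label{s3}

We first identify a continuous-time limit away from the origin. We then show that it has a limit along each ray through the origin.

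\begin{pro}\label{scal}
There is a bounded Lipschitz function $U:\R\times K\times X\to\R$ such that
\begin{equation}\label{e:unif}
\lim_{n\to\infty}\ \sup_{N>0}\ \sup_{k,\,|z|\ge n}\Big|u_N(k,z)-U\Big(\ln\frac N{|z|},k,\bar z\Big)\Big|=0 .
\end{equation}
Moreover, writing $U(s):=U(s,\cdot,\cdot)$, we have
\begin{align}
\|U((1+\eta)s)-U(s)\|_\infty&\le C\eta&&(s\in\R,\ 0\le\eta\le\eta_0),\label{e:dil}\\
\|U(s'+t)-U(s+t)\|_\infty&\le\|U(s')-U(s)\|_\infty&&(s'\ge s\ge R,\ t\ge0).\label{e:nonexp}
\end{align}
\end{pro}

\begin{proof}
Proposition~\ref{comp} with $\eta=0$ shows that $u_N(k,Ne^{-s}x)$ is Cauchy as $N\to\infty$. Call its limit $U(s,k,x)$. It is bounded and Lipschitz by Lemma~\ref{lip}. Letting $N'\to\infty$ in Proposition~\ref{comp}, with $\eta=0$, gives \eqref{e:unif}. Letting $N,N'\to\infty$ and then $\eps\to0$ gives \eqref{e:dil}.

For $N'\ge N$, put $D_{N,N'}(n):=\sup_{k,\,|z|=n}|u_N(k,z)-u_{N'}(k,z)|$. If $n\le e^{-R}N$, then $w_N(n)=w_{N'}(n)=0$. The recursive formula \eqref{e:rec} then gives
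\begin{equation}\label{e:mono}
D_{N,N'}(n)\le D_{N,N'}(n+1)\qquad(0\le n\le e^{-R}N).
\end{equation}
Take $N'=Ne^{s'-s}$, and iterate \eqref{e:mono} from the mass $Ne^{-s-t}$ up to a mass in $(Ne^{-s}-1,Ne^{-s}]$. As $N\to\infty$, \eqref{e:unif} and the continuity of $U$ yield \eqref{e:nonexp}.
\end{proof}

\begin{pro}\label{origin}
As $s\to\infty$, $U(s)$ converges uniformly to a function $U_\infty$ on $K\times X$.
\end{pro}

\begin{proof}
By the Arzel\`a--Ascoli theorem, there is an increasing sequence $s_l\to\infty$, with $s_1\ge R$, such that $U(s_l)$ converges uniformly to some $U_\infty$. Fix $t\ge0$. By \eqref{e:dil} with $\eta=t/s_l$, the sequence $U(s_l+t)$ also converges to $U_\infty$. For $l\ge j$, \eqref{e:nonexp} gives
\[
\|U(s_l+t)-U(s_j+t)\|_\infty\le\|U(s_l)-U(s_j)\|_\infty .
\]
Letting $l\to\infty$, we get $\|U_\infty-U(s_j+t)\|_\infty\le\|U_\infty-U(s_j)\|_\infty$. This holds for every $t\ge0$, and the right side tends to $0$ as $j\to\infty$.
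\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $g$ and $q$ be continuous, and assume (T) or (E). Then, for every initial state $(k,z)\in K\times\mathbb N^B$ and every $\omega\in L^1(\R_+)$, the value $\V_N^\omega(k,z)$ converges as $N\to\infty$. In particular, both limits
\[
\lim_{N\to\infty}\V_N(k,z)\qquad\text{and}\qquad\lim_{\lambda\to0}\V_\lambda(k,z)
\]
exist.
\end{thm}

\begin{proof}
By Lemma~\ref{red}, it suffices to show that $u_N(k,z)$ is Cauchy. Let $\eps>0$. Choose an integer $n\ge\max(1,|z|)$ for which the supremum in \eqref{e:unif} is at most $\eps$. For $N'\ge N\ge e^Rn$, inequality \eqref{e:mono} gives
\[
|u_N(k,z)-u_{N'}(k,z)|\ \le\ D_{N,N'}(n)\ \le\ 2\eps+\Big\|U\Big(\ln\frac Nn\Big)-U\Big(\ln\frac{N'}n\Big)\Big\|_\infty .
\]
By Proposition~\ref{origin}, the last term tends to $0$ as $N,N'\to\infty$.
\end{proof}

\begin{rem}
The two limits can differ, even with one state and a separable payoff \citep{APc}. Under (T) they can also depend on $z$, since the game may be absorbed at the first stage according to a law that depends on $\bar z$. By \eqref{e:unif}, the difference $\lim_Nu_N(k,z)-U_\infty(k,\bar z)$ tends to $0$ as $|z|\to\infty$. Thus $U_\infty$ plays the role of the value at the origin in \citet{AP}, but it may depend on the direction from which the origin is approached.
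\end{rem}

\section{Games without a limit value}\label{s4}

In this section the labels are the elements of $\mathbb Z/3\mathbb Z$, and $\ii$ is the imaginary unit. Auxiliary notation is local to each proof.

\subsection{Frequencies of states}

Our first example has no decisions at all. It rests on the known fact that an urn process can be attracted by a periodic orbit \citep{BH}. We need in addition that the initial phase is remembered, so we give a direct proof.

\begin{pro}\label{cex1}
There is a game with one action for each player, a payoff that is affine in the frequencies of the states, and an initial state from which neither $\V_N$ nor $\V_\lambda$ converges. One can require either of the following:
\begin{itemize}
\item[(a)] there are three states, and the transition probabilities are positive polynomials in their frequencies;
\item[(b)] the transition probabilities are affine in the frequencies of the states.
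\end{itemize}
\end{pro}

\begin{proof}
Let $\theta:=e^{2\pi\ii/3}$ and $W(x):=\sum_lx_l\theta^l$, so that $|W|\le1$. Define
\[
f(w):=w\Big(\frac{17}{16}-|w|^2+\frac\ii5\Big),\qquad q_l(x):=\frac13\Big(1+2\operatorname{Re}\big(f(W(x))\,\theta^{-l}\big)\Big).
\]
For $|w|\le1$ we have $|f(w)|^2\le\frac4{27}\big(\frac{17}{16}\big)^3+\frac1{25}<\frac14$. Hence the $q_l$ are positive polynomials on $X$. They satisfy $\sum_lq_l=1$ and $\sum_lq_l(x)\theta^l=f(W(x))$. The stage payoff is $\operatorname{Re}W(x)$.

For (a), the states are the labels, and the next state has law $(q_l(x))_l$. Put $D:=1$ in this case.

For (b), we use P\'olya's theorem: if a form is positive on the simplex, then its product with every large power of $\sum_lx_l$ has positive coefficients \citep[Theorem 56]{HLP}. It gives an integer $D$ and a symmetric map $Q:(\mathbb Z/3\mathbb Z)^D\to\Delta(\mathbb Z/3\mathbb Z)$ such that
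\[
q_l(x)=\sum_{l_1,\dots,l_D}x_{l_1}\cdots x_{l_D}\,Q(l_1,\dots,l_D)(l).
\]
A state consists of its own label and a list of fewer than $D$ labels. At each stage a label is drawn with law $x$ and appended to the list. When the list reaches length $D$, it is erased, and the label of the state is redrawn according to $Q$. These transitions are affine in $x$.

In both cases the label of the state is constant on blocks of $D$ stages. Let $n_j=n_0+jD$ be the mass at the start of block $j$, and let $w_j$ be the value of $W$ there. Let $l_j$ be the label of that block, and put $\gamma_j:=D/n_{j+1}$. Then
\[
w_{j+1}=w_j+\gamma_j(\theta^{l_j}-w_j),\qquad\E[\theta^{l_j}\mid l_0,\dots,l_{j-1}]=f(w_j)+O(\gamma_j)\quad(j\ge1).
\]
Put $y_j:=w_j\,n_j^{-\ii/5}$. Then $y_{j+1}-y_j=O(\gamma_j)$ and, for $j\ge1$,
\[
\E[y_{j+1}-y_j\mid l_0,\dots,l_{j-1}]=\gamma_j\,y_j\Big(\frac1{16}-|y_j|^2\Big)+O(\gamma_j^2).
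\]
This drift is radial, and it points towards the circle $|y|=1/4$.

Choose a smooth function $\psi(y)=\psi_1(|y|)\psi_2(\arg y)$, where both factors take values in $[0,1]$. We require that $\psi(1/4)=1$, that $\psi$ vanishes outside the disc $|y-1/4|\le1/20$, and that $\psi_1$ is nondecreasing up to $1/4$ and nondecreasing afterwards. The derivative of $\psi$ along the drift is then nonnegative. For large $n_0$, choose initial counts of mass $n_0$ with $y_0=1/4+O(1/n_0)$. Taylor's formula gives, for all $j$,
\[
\E\,\psi(y_j)\ \ge\ 1-\frac C{n_0}-C\sum_{i\ge1}\gamma_i^2\ \ge\ 1-\frac C{n_0}.
\]
So $|y_j-1/4|\le1/20$ with probability at least $1-C/n_0$. If $n_0$ is large, the expected stage payoff at every mass $n\ge n_0$ is therefore within $1/10$ of $\frac14\cos(\frac15\ln n)$. Summing over the stages, we get
\[
\limsup_{N\to\infty}\Big|\V_N-\frac14\operatorname{Re}\frac{N^{\ii/5}}{1+\ii/5}\Big|\le\frac1{10}.
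\]
The oscillating term has amplitude greater than $1/5$, so $\V_N$ diverges. By the Hardy--Littlewood theorem, a bounded sequence whose Abel means converge has convergent Ces\`aro means. Hence $\V_\lambda$ diverges too.
\end{proof}

\begin{rem}
Counting only actions does not restore convergence in general. In either game, give Player 1 three actions and let the label be his action. If his action differs from the former label of the state, send him to an absorbing state with payoff $-1$. Deviating is never profitable, so the values are unchanged.
\end{rem}

\subsection{Absorption probabilities with zeros}

The second example shows that the condition on the zeros in Example~\ref{ex} cannot be dropped. The player survives by following a cycle with geometrically growing phases, like the fictitious play cycle of \citet{Sh2}. The zeros leave him no room to adjust its speed.

\begin{pro}\label{cex2}
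Consider the one-player absorbing game with actions $i\in\mathbb Z/3\mathbb Z$, each labelled by itself. At frequency $x$, action $i$ leads to an absorbing state of payoff $0$ with probability
\[
h_i(x):=\tfrac14\,(x_{i+2}-2x_{i+1})^2 .
\]
There are a continuous non-absorbing payoff $g:X\to[0,1]$ and an initial state for which $\V_N$ does not converge.
\end{pro}

\begin{proof}
Let $x^*:=(1,2,4)/7$. For a small $\eps>0$, to be fixed below, let $g=1$ where $|x-x^*|\le\eps/2$, and $g=0$ where $|x-x^*|\ge\eps$. Start from the counts $2^p(1,2,4)$, whose mass is $n_0=7\cdot2^p$.

\medskip
\noindent\emph{A lower bound.} Play $0$, then $1$, then $2$, and so on, each action until its count has been multiplied by $8$:
\[
(1,2,4)\to(8,2,4)\to(8,16,4)\to(8,16,32)\to\cdots\qquad(\text{times }2^p).
\]
This play is never absorbed. It returns to $x^*$ at the masses $8^jn_0$, and it then earns $1$ per stage up to the mass $(1+\eps/4)8^jn_0$. Thus
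\begin{equation}\label{e:low}
\limsup_{N\to\infty}\V_N\ge\eps/5 .
\end{equation}

\noindent\emph{The phase is almost conserved.} A pure strategy is a sequence of actions, followed until absorption. It determines a frequency $x(n)$ and an action $i(n)$ at each mass $n\ge n_0$. Put $H(n):=\sum_{m=n_0}^{n-1}h_{i(m)}(x(m))$. The probability of surviving up to the mass $n$ is at most $e^{-H(n)}$. Fix $n$ such that $H(n)\le\sqrt{n_0}$ and $g(x(n))>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\sum_{m=n_0}^{n-1}\Big(\frac{\sqrt{h_{i(m)}(x(m))}}m+\frac1{m^2}\Big)\le Cn_0^{-1/4}.
\end{equation}
Let $\ell_i:=\{x\in X:h_i(x)=0\}$, which is a segment ending at the vertex $e_i$. Every $x\in X$ is within $C\sqrt{h_i(x)}$ of the point of $\ell_i$ that has the same $i$-th coordinate.

First consider the $C^2$ function $\psi(x):=\sum_l(x_l-2/3)_+^3$. On $\ell_i$, only $x_i$ can exceed $2/3$, so $\langle\nabla\psi(x),e_i-x\rangle\ge0$ there. A stage at mass $m$ thus lowers $\psi$ by at most $C$ times the $m$-th term of \eqref{e:cs}. For small $\eps$ we have $\psi(x(n))=0$, so $\psi(x(m))\le Cn_0^{-1/4}$ for all $m\le n$. If $p$ is large, the frequency has therefore stayed in $Y:=\{x\in X:\max_lx_l\le9/10\}$.

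Next let $\vartheta:=2\pi/\ln2$, and define $\phi(x):=x_{i+1}^{\ii\vartheta}$ on $\ell_i\cap Y$. This is smooth, because $x_{i+1}\ge1/30$ there. The three segments meet transversally and two at a time. The definitions agree at the intersections, because $2^{\ii\vartheta}=1$. Hence $\phi$ extends to a smooth complex function on $X$. (Near an intersection, take the two segments as axes and put $\phi(s,t)=\phi(s,0)+\phi(0,t)-\phi(0,0)$; then use a partition of unity.)

Put $\Theta(z):=|z|^{\ii\vartheta}\phi(\bar z)$. If $z$ has mass $m$ and frequency $x$, then
\[
\Theta(z+e_i)-\Theta(z)=m^{\ii\vartheta-1}\big[\ii\vartheta\phi(x)+\nabla\phi(x)\cdot(e_i-x)\big]+O(m^{-2}).
\]
The bracket vanishes on $\ell_i\cap Y$, so it is $O(\sqrt{h_i(x)})$ on $Y$. Initially $\Theta=1$, and $\phi(x^*)=7^{-\ii\vartheta}$. By \eqref{e:cs},
\[
\big|(n/7)^{\ii\vartheta}-1\big|\le C\big(\eps+n_0^{-1/4}\big).
\]
In other words, $n/7$ is close in ratio to a power of $2$. Fix $\eps$ so small that, for all large $p$, this excludes $n\in[9\cdot2^j,12\cdot2^j]$ for every $j$.

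\medskip
\noindent\emph{Conclusion.} At a mass $n$ in one of these intervals, either $g(x(n))=0$ or $H(n)>\sqrt{n_0}$. So every strategy has expected stage payoff at most $e^{-\sqrt{n_0}}$ there. For large $j$, put $N_1:=9\cdot2^j-n_0$ and $N_2:=12\cdot2^j-n_0$. Then
\[
N_2\V_{N_2}\le N_1\V_{N_1}+(N_2-N_1)\,e^{-\sqrt{n_0}} .
\]
If $\V_N$ converged, its limit would be at most $e^{-\sqrt{n_0}}$. For large $p$, this contradicts \eqref{e:low}.
\end{proof}

\section{Conclusion and perspectives}\label{s5}

When the frequencies act on the transitions, the existence of a limit value depends on what happens at the origin. Under (T) or (E), logarithmic time can be stretched at a small cost, and the values converge. Without these assumptions, the game can keep a permanent record of its phase, and the values can oscillate in $\ln N$.

The two assumptions are sufficient, and we do not claim that they are necessary. One natural case lies between Theorem~\ref{main} and Proposition~\ref{cex2}: absorbing games with affine transitions, whose absorption probabilities may vanish on a face of the simplex. Also, our proof gives no rate of convergence, because Proposition~\ref{origin} relies on compactness. Finally, Theorem~\ref{main} applies to each player's minmax value in a two-player general-sum game that satisfies (T) or (E). It thus provides the limit threat levels that a study of the equilibria of such long games would need.

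\end{document}
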